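# Near-Optimal Play in Every Episode of Reinforcement Learning Using Q-Function Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning agent with small regret may still run a very poor policy late in training. A uniform last-iterate guarantee rules this out by bounding the loss of every executed policy. The known guarantee for Markov decision processes (MDPs) requires a finite state space, takes exponential time, and has a suboptimal rate. We address these three limitations by steering exploration with bounds on the Q-function. Pruning actions with upper and lower bounds gives a polynomial-time guarantee for linear MDPs. For finite MDPs, we compute the upper bound by a data-regularized optimization over models and slowly tighten the regularization. The resulting drop in the upper bound certifies the policy about to be run. With $S$ states, $A$ actions and values in $[0,1]$, our algorithm **AREX** (*Annealed Regularization for Exploration*) loses at most $\tilde O(\sqrt{SA/t}+S^2A/t)$ in every episode $t$, with high probability. It runs in polynomial time, uses only deterministic Markov policies, and its rate depends on the horizon only through logarithms. The leading term is minimax optimal up to logarithmic factors.

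## I. INTRODUCTION

Reinforcement learning (RL) algorithms are usually judged by their regret or by their number of poor episodes. Neither measure says when those episodes occur. A controller that has worked well for a long time may suddenly revisit a bad action, which is hard to accept on a physical system or in a clinic. Liu, Li, Wang and Yang [2] therefore introduced the *uniform last-iterate* (ULI) guarantee. It requires that, with high probability, the policy run in episode $t$ is $\varepsilon(t)$-optimal for all $t$ at once, where $\varepsilon(t)\to0$.

For tabular MDPs with $S$ states, $A$ actions and horizon $H$, they obtain the rate $\tilde O(\sqrt{S^3AH^5/t})$ by eliminating policies from an exponentially long list. This leaves three questions open. Is ULI attainable in polynomial time? Is it attainable at the minimax rate, and without polynomial dependence on $H$ when the total reward is bounded? Is it attainable with linear function approximation? We answer all three affirmatively.

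Our starting point is the method of van Hulst, Heemels and Antunes [1]. They optimize over a model set to bound the Q-function from both sides, and they use the bounds to prune exploration. They also regularize the optimization toward the empirical kernel, so that the *exploring* policy itself converges to an optimal one. This is a last-iterate property, although [1] gives no rate. We develop pruning into a ULI guarantee for linear MDPs, and regularization into an optimal one for finite MDPs. No prior model set is needed.

The paper connects work on performance guarantees with work on exploration by value bounds. We discuss each in turn.

Uniform-PAC bounds [3], [5] limit the number of $\varepsilon$-suboptimal episodes for every $\varepsilon$. Policy certificates [4] announce such episodes but do not prevent them from occurring late. Efficient policy elimination is possible with mixtures of policies [7], but a good mixture may have bad components. For regret, the optimal leading term is known [18], and the MVP algorithm [6] attains $\tilde O(\sqrt{SAT}+S^2A)$ over $T$ episodes when the total reward is bounded. Both algorithms are optimistic, and [2] shows that a standard optimistic rule fails to give a near-optimal ULI guarantee even for bandits.

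Action elimination by confidence bounds goes back to [8]. Sampling uniformly among the remaining actions can be exponentially slow [9], so we explore them with the reward-free method of [11] and use the regression analysis of [10]. The duality between divergence penalties and variance bonuses is known [12], [13], and we take monotone variance bonuses and doubling counts from [6]. The main new step is the annealing argument of Proposition 8.

Our contributions are the following.

- We give a polynomial-time algorithm with a ULI guarantee for linear MDPs (Theorem 5).
- We show that two regularized upper bounds together yield a lower bound on the value of the optimistic policy (Proposition 8).
- We prove that AREX has a horizon-free ULI rate whose leading term is optimal up to logarithms (Theorem 10).

Section II states the problem, and Section III develops the bounds. Section IV presents AREX. Section V compares the rates with earlier ones, and Section VI concludes.

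## II. PROBLEM FORMULATION

We consider an episodic MDP with the following components.

- **State space.** $\mathcal X$ is a measurable space. Every episode starts at a fixed state $x_1$.
- **Action space.** $\mathcal U$ has $A$ elements. Ties between actions are broken in a fixed order.
- **Horizon.** An episode has steps $h=1,\dots,H$.
- **Outcome kernel.** At step $h$, the pair $z=(x,u)$ produces a reward and a next state, $y=(r,x')$, with unknown law $P_{h,z}$. We take $r\in\{0,1\}$. A reward in $[0,1]$ can be replaced by a coin flip with that mean, which changes no value function.

For a law $p$ and a function $f$ of the outcome, $pf$ is the mean and $\operatorname{Var}_p(f)$ is the variance. A function $V$ of the state is read as a function of the outcome through $x'$, and we set $V^+(r,x')=r+V(x')$.

All policies $\pi=(\pi_h)$ are deterministic and Markov. Their value functions are $V_h^\pi$, and all value functions vanish at step $H+1$. The optimal functions satisfy
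$$Q_h^*(z)=P_{h,z}f_h^*,\qquad f_h^*=(V_{h+1}^*)^+,\qquad V_h^*(x)=\max_uQ_h^*(x,u).$$
Let $a_h(x,u)=V_h^*(x)-Q_h^*(x,u)$ be the action gap. The loss $G_h=V_h^*-V_h^\pi$ of a policy satisfies
$$G_h(x)=a_h(z)+P_{h,z}G_{h+1},\qquad z=(x,\pi_h(x)).\tag{1}$$

We use the following normalization throughout.

**Assumption 1.** $V_h^*(x)\le1$ for all $h$ and $x$.

This holds if the total reward of every trajectory is at most one. It can always be arranged by dividing rewards by $H$. We study two model classes.

**Assumption 2** (linear MDP [10]). There are known features $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|\le1$. For every $h$, every measurable $V:\mathcal X\to[0,1]$ and each $f\in\{V,V^+\}$, some $w$ with $\|w\|\le2\sqrt d$ satisfies $P_{h,z}f=\phi(z)^\top w$ for all $z$.

**Assumption 3** (finite MDP). There are $S$ states, and $P_{h,z}=P_z$ does not depend on $h$. Each pair has at most $\Gamma$ possible next states, where $\Gamma$ is known. The choice $\Gamma=S$ is always valid.

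Given $\delta\in(0,1)$, the agent chooses a policy $\pi_t$ before each episode $t$. It has *ULI rate* $\varepsilon(t)$ if, with probability at least $1-\delta$,
$$V_1^*(x_1)-V_1^{\pi_t}(x_1)\le\varepsilon(t)\qquad\text{for all }t\ge1.$$
Each rate below has a nonincreasing majorant of the same order. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms.

## III. PROPOSED METHOD

We first show how Q-bounds control every policy that survives pruning, and apply this to linear MDPs. Pruning costs a factor $H$ in our analysis. We then introduce the regularized bounds that avoid this cost in finite MDPs.

### A. General Framework

Suppose the agent keeps a set $\mathcal U_h(x)$ of admissible actions at each step and state. Given bounds $\underline Q$ and $\bar Q$, the suboptimality test of [1] leaves the sets
$$\mathcal U_h'(x)=\Big\{u\in\mathcal U_h(x):\ \bar Q_h(x,u)\ge\max_{u'\in\mathcal U_h(x)}\underline Q_h(x,u')\Big\}.\tag{2}$$

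**Proposition 4.** Suppose $\underline Q\le Q^*\le\bar Q$, and each $\mathcal U_h(x)$ contains all optimal actions. Let $\omega_h\ge0$ satisfy, for all $z=(x,u)$ with $u\in\mathcal U_h(x)$,
$$\min\{1,\bar Q_h(z)-\underline Q_h(z)\}\le\omega_h(x),\qquad P_{h,z}\omega_{h+1}\le\omega_h(x).$$
Then each $\mathcal U'_h(x)$ contains all optimal actions. Moreover, every policy $\pi$ acting within these sets satisfies $V_1^*(x_1)-V_1^\pi(x_1)\le2H\omega_1(x_1)$.

*Proof.* An optimal action $u^*$ passes the test, since $\bar Q_h(x,u^*)\ge V_h^*(x)\ge\underline Q_h(x,u')$ for all $u'$. If $u$ passes, then $\bar Q_h(x,u)\ge\underline Q_h(x,u^*)$, so
$$a_h(x,u)\le(Q_h^*-\underline Q_h)(x,u^*)+(\bar Q_h-Q_h^*)(x,u).$$
Since also $a_h\le1$, we get $a_h(x,u)\le2\omega_h(x)$. Under $\pi$, the sequence $\omega_h(x_h)$ is a supermartingale. Unrolling (1) gives the claim. ∎

It therefore suffices to make $\omega_1(x_1)$ small while using only admissible actions. We do this next.

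### B. Exploration Strategy

Let Assumption 2 hold. Phase $k\ge1$ has $n=2^{k-1}$ episodes, indexed within the phase by $i$. For $i\le n+1$, the data of the current phase define
$$\Lambda_{i,h}=I+\sum_{j<i}\phi(z_{j,h})\phi(z_{j,h})^\top,\qquad b_{i,h}(z)=\beta\|\phi(z)\|_{\Lambda_{i,h}^{-1}},$$
$$\hat P_{i,h}f(z)=\phi(z)^\top\Lambda_{i,h}^{-1}\sum_{j<i}\phi(z_{j,h})f(y_{j,h}).$$
Here $\beta=c_0d\sqrt L$ and $L=\log(4dHn/\delta)$, with $c_0$ a large absolute constant. For a function $Q$ of pairs, let $[Q]_h(x)$ be $\max_{u\in\mathcal U_h(x)}Q(x,u)$ clipped to $[0,1]$.

> **Algorithm 1: exploration within pruned action sets**
>
> Start with $\mathcal U_h(x)=\mathcal U$. In each phase, do the following, with all recursions starting from zero at step $H+1$.
>
> 1. For $i=1,\dots,n$, compute $W_{i,h}=[\hat P_{i,h}W_{i,h+1}+2b_{i,h}]_h$. Run the policy that attains the maxima.
> 2. With $i=n+1$, compute $\bar Q_h=\hat P_{i,h}\bar V_{h+1}^++b_{i,h}$ and $\underline Q_h=\hat P_{i,h}\underline V_{h+1}^+-b_{i,h}$, where $\bar V_h=[\bar Q_h]_h$ and $\underline V_h=[\underline Q_h]_h$.
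> 3. Replace the admissible sets by (2).

The admissible sets are evaluated only at visited states, from the regression parameters of earlier phases. Episode $t$ thus takes time polynomial in $d,A,H$ and $t$.

**Theorem 5.** Under Assumptions 1 and 2, Algorithm 1 has ULI rate
$$\varepsilon(t)=CH^2\log(4dHt/\delta)\sqrt{d^3/t}.$$

*Proof.* Fix a phase and condition on the earlier ones, so that the admissible sets are fixed.

*Step 1: regression error.* Let $\mathcal V_h$ consist of the functions $[w^\top\phi\pm\|B\phi\|]_h$ with $\|w\|\le2n$ and $\|B\|_{\rm op}\le2\beta$, and let $\mathcal V_{H+1}=\{0\}$. These classes contain all value functions computed in the phase. We claim that, with probability at least $1-\delta/(4n)$,
$$|\hat P_{i,h}f(z)-P_{h,z}f|\le b_{i,h}(z)\tag{3}$$
for all $i,h,z$ and all $f\in\{V,V^+\}$ with $V\in\mathcal V_{h+1}$.

For fixed $h$ and $f$, the errors $\xi_j=f(y_{j,h})-P_{h,z_{j,h}}f$ are conditionally $1$-sub-Gaussian. By [14, Theorem 1], with probability at least $1-\delta'$, for all $i\le n+1$,
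$$\Big\|\sum_{j<i}\phi(z_{j,h})\xi_j\Big\|^2_{\Lambda_{i,h}^{-1}}\le d\log(1+n)+2\log(1/\delta').$$
Members of $\mathcal V_{h+1}$ are $1$-Lipschitz in $w$ and in $B$. The class therefore has a $1/n$-net in the supremum norm of size at most $2(1+8n^2)^d(1+8\beta n)^{d^2}$.

Take a union bound over the net, the steps, and the two choices of $f$. Passing from the net to the whole class adds at most $2$ to the norm above, and the ridge bias adds at most $2\sqrt d$. The left side of (3) is thus at most $Cd\sqrt{L+\log c_0}\,\|\phi(z)\|_{\Lambda_{i,h}^{-1}}$. This proves (3) for large enough $c_0$.

*Step 2: remaining uncertainty.* Define $\omega_{H+1}=0$ and $\omega_h=[b_{n+1,h}+P_h\omega_{h+1}]_h$. Since $b_{n+1,h}\le b_{i,h}$, induction and (3) give $\omega_h\le W_{i,h}$. At the pair $z=(x,u)$ selected in episode $i$, (3) also gives
$$W_{i,h}(x)\le\min\{1,3b_{i,h}(z)\}+P_{h,z}W_{i,h+1}.$$
Hence $\omega_1(x_1)$ is at most the conditional mean, given the earlier episodes, of $Y_i=\sum_h\min\{1,3b_{i,h}(z_{i,h})\}$.

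The elliptical potential bound [14, Lemma 11] gives $\sum_{i\le n}\|\phi(z_{i,h})\|^2_{\Lambda_{i,h}^{-1}}\le2d\log(1+n)$. By Cauchy–Schwarz and the Azuma–Hoeffding inequality, outside a further event of probability $\delta/(4n)$,
$$n\,\omega_1(x_1)\le3\beta H\sqrt{2nd\log(1+n)}+H\sqrt{2nL}.$$
Thus $\omega_1(x_1)\le CHL\sqrt{d^3/n}$.

*Step 3: pruning.* Suppose the admissible sets contain all optimal actions, as they do initially. Backward induction with (3) gives $\underline Q\le Q^*\le\bar Q$ and
$$\bar Q_h-\underline Q_h\le4b_{n+1,h}+P_h(\bar V_{h+1}-\underline V_{h+1}).$$
A second induction gives $\bar V_h-\underline V_h\le4\omega_h$, and $\min\{1,\bar Q_h-\underline Q_h\}\le4\omega_h$ on admissible pairs. Since $\omega_{h+1}\le1$, we also have $P_{h,z}\omega_{h+1}\le\omega_h(x)$ on these pairs.

Proposition 4 now applies with $4\omega$. All optimal actions survive, and every policy of the next phase loses at most $8H\omega_1(x_1)$. Episodes in that phase have $n<t<4n$. The failure probabilities $\delta/(2n)$ sum to $\delta$ over the phases, and the bound is trivial for $t=1$. ∎

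The factor $H$ in Proposition 4 arises because a surviving policy may lose the full width of the bounds at every step. The next construction controls the loss of the whole policy at once.

### C. Regularization with Observed Data

From now on, let Assumption 3 hold. Let $N_t(z)$ be the number of visits to $z$ before episode $t$. For $n$ a power of two, let $\hat P_{z,n}$ be the empirical law of the first $n$ outcomes at $z$. Set $\ell_n=\log(20SAHn^2/\delta)$.

For $f$ with values in $[0,3]$, a weight $\lambda\ge128\Gamma$ and an optimism level $\theta\in[1,2]$, define
$$\mathcal T^\theta_{z,n,\lambda}f=\max_p\Big\{pf-\frac{\lambda}{4\theta}\chi^2(p\,\|\,\hat P_{z,n})\Big\}+\frac{\theta\lambda\ell_n}{n}.\tag{4}$$
The maximum is over laws on the support of $\hat P_{z,n}$, and $\chi^2(p\|q)=\sum_y(p_y-q_y)^2/q_y$. This is a regularized model optimization as in [1]. Unlike there, we keep the penalty in the value, which makes the update nondecreasing in $f$.

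Write $\hat P=\hat P_{z,n}$. Completing the square shows that the maximizer is
$$q=\hat P\cdot\Big(1+\frac{2\theta}{\lambda}(f-\hat Pf)\Big),\tag{5}$$
which is a law with $q\ge\hat P/2$. Substituting it gives
$$\mathcal T^\theta_{z,n,\lambda}f=\hat Pf+\theta\,b(f),\qquad b(f)=\frac{\operatorname{Var}_{\hat P}(f)}{\lambda}+\frac{\lambda\ell_n}{n}.\tag{6}$$
We suppress the dependence of $b$ on $(z,n,\lambda)$. For any $f$ and $f'$,
$$b(f')\le2b(f)+2\operatorname{Var}_{\hat P}(f-f')/\lambda.\tag{7}$$

Let $\theta_1\ge\theta_2\ge\cdots$ lie in $[1,2]$. In episode $t$, starting from $\bar V_{t,H+1}=0$, compute
$$\bar Q_{t,h}(z)=\min\Big\{\theta_t,\ \min_{n,\lambda}\mathcal T^{\theta_t}_{z,n,\lambda}\bar V^+_{t,h+1}\Big\},\qquad\bar V_{t,h}(x)=\max_u\bar Q_{t,h}(x,u).\tag{8}$$
The inner minimum runs over powers of two $n\le N_t(z)$ and over $\lambda\ge128\Gamma$. It is $+\infty$ if $N_t(z)=0$. For each $n$, the minimizing weight is
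$$\lambda=\max\Big\{128\Gamma,\ \sqrt{n\operatorname{Var}_{\hat P}(\bar V^+_{t,h+1})/\ell_n}\Big\}.$$
All values in (8) lie in $[0,2]$. The policy $\pi_t$ is greedy for $\bar Q_t$.

Let $\rho(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$ be the squared Hellinger distance. It is at most $\mathrm{KL}(p\|q)$ and at most $\chi^2(p\|q)$. Regard the outcomes at each pair as an i.i.d. sequence drawn in advance. Let $\mathcal E$ be the event that, for all $z$, $h$, powers of two $n$, and $\lambda\ge128\Gamma$,
$$|(\hat P_{z,n}-P_z)f_h^*|\le b(f_h^*),\qquad\rho(\hat P_{z,n},P_z)\le2\Gamma\ell_n/n.\tag{9}$$

**Lemma 6.** The event $\mathcal E$ has probability at least $1-\delta/2$. On $\mathcal E$, we have $Q^*_h\le\bar Q_{t,h}\le\bar Q_{s,h}$ for all $h$ and all $s\le t$.

*Proof.* The function $f_h^*$ takes values in $[0,2]$. By the empirical Bernstein inequality [15, Theorem 1], with probability at least $1-3e^{-\ell_n}$,
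$$|(\hat P-P_z)f_h^*|\le\sqrt{2\operatorname{Var}_{\hat P}(f_h^*)\ell_n/n}+6\ell_n/n.$$
The right side is at most $b(f_h^*)$ for every $\lambda\ge12$.

The law $P_z$ has at most $2\Gamma$ atoms. By [16, Theorem 11.2.1], $\mathrm{KL}(\hat P\|P_z)$ exceeds $\epsilon$ with probability at most $(n+1)^{2\Gamma}e^{-n\epsilon}$. The second inequality in (9) therefore fails with probability at most $(n+1)e^{-\ell_n}$. For each $(z,n)$, the total failure probability is at most $5Hne^{-\ell_n}=\delta/(4SAn)$. These terms sum to $\delta/2$.

On $\mathcal E$, (6) gives $\mathcal T^\theta_{z,n,\lambda}f_h^*\ge Q_h^*(z)$, and Assumption 1 gives $\theta_t\ge Q_h^*(z)$. Monotonicity in $f$ and backward induction yield $Q^*_h\le\bar Q_{t,h}$. The second inequality follows by the same induction, because $\theta_t\le\theta_s$ and the minimum at time $t$ runs over a larger set. ∎

Two elementary facts will let us change kernels without paying a factor $H$. Put $\Phi(w)=w+w^2/4$.

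**Lemma 7.** Let $p,q$ be laws on the outcomes, and let $W$ take values in $[0,2]$.

(a) We have
$$(p-q)W\le\tfrac1{16}\operatorname{Var}_q(W)+18\rho(p,q),\qquad\operatorname{Var}_p(W)\le2\operatorname{Var}_q(W)+8\rho(p,q).$$

(b) If $w\in[0,2]$, $a,c\ge0$ and $w+a\le qW+c+\frac18\operatorname{Var}_q(W)$, then $\Phi(w)+a\le q\Phi(W)+2c$.

*Proof.* (a) Put $e=\sqrt p-\sqrt q$, so that $p-q=2e\sqrt q+e^2$ and $p\le2q+2e^2$. Multiply the identity by $W-qW$, sum, and apply Cauchy–Schwarz. This gives $(p-q)W\le2\sqrt{\rho\operatorname{Var}_q(W)}+2\rho$, which implies the first bound. For the second, use $\operatorname{Var}_p(W)\le p(W-qW)^2$.

(b) On $[0,2]$, the slope of $\Phi$ lies in $[1,2]$. Hence $\Phi(w)-\Phi(qW)\le2c+\frac14\operatorname{Var}_q(W)-a$. Now use $q\Phi(W)=\Phi(qW)+\frac14\operatorname{Var}_q(W)$. ∎

We can now derive the lower bound. Lowering $\theta$ reduces the optimistic value of each policy in proportion to its uncertainty. If the best optimistic value has hardly moved, then the policy that now attains it cannot be very uncertain.

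**Proposition 8.** Let $s<t$ and $\eta=\theta_s-\theta_t>0$. On $\mathcal E$, for every $h$,
$$\bar V_{t,h}-\frac{34}{\eta}\big(\bar V_{s,h}-\bar V_{t,h}\big)\ \le\ V_h^{\pi_t}\ \le\ V_h^*\ \le\ \bar V_{t,h}.\tag{10}$$

*Proof.* Only the first inequality needs proof. Define
$$R_h=\bar V_{s,h}-\bar V_{t,h},\qquad D_h=\bar V_{t,h}-V_h^*,\qquad G_h=V_h^*-V_h^{\pi_t}.$$
Then $D_h\in[0,2]$ and $G_h\in[0,1]$. Let $\Psi_h=2\Phi(D_h)+\Phi(G_h)$. Since $D_h+G_h\le\Psi_h$, it suffices to show $\Psi_h\le34R_h/\eta$. We use backward induction, starting from zero at step $H+1$.

Fix $h$ and $x$, and let $z=(x,\pi_{t,h}(x))$. If $\bar Q_{s,h}(z)=\theta_s$, then $R_h(x)\ge\eta$ while $\Psi_h(x)\le8$, so the claim holds.

Otherwise, let $(n,\lambda)$ attain the minimum defining $\bar Q_{s,h}(z)$. This choice is also available at time $t$. Drop the indices $z,n,\lambda$, and write $R,D,G,\Psi$ for the functions at step $h+1$. Put
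$$f=\bar V_{t,h+1}^+=f_h^*+D,\qquad b=b(f),\qquad a=a_h(z).$$
Let $q$ be the maximizer (5) for $f$ at level $\theta_s$.

*Step 1: the drop $R$.* Using $q$ as a candidate in (4) gives
$$\bar V_{s,h}(x)\ge\mathcal T^{\theta_s}(f+R)\ge\mathcal T^{\theta_s}f+qR.$$
Since $\pi_t$ is greedy, $\bar V_{t,h}(x)\le\mathcal T^{\theta_t}f=\mathcal T^{\theta_s}f-\eta b$. Therefore
$$R_h(x)\ge qR+\eta b.\tag{11}$$

*Step 2: the overestimate $D$.* By (6),
$$D_h(x)+a=\bar V_{t,h}(x)-Pf_h^*\le\hat PD+(\hat P-P)f_h^*+2b.$$
By (9) and (7), $(\hat P-P)f_h^*\le2b+2\operatorname{Var}_{\hat P}(D)/\lambda$. By (5),
$$(\hat P-q)D=-\frac{2\theta_s}{\lambda}\operatorname{Cov}_{\hat P}(f,D)\le2b+\frac2\lambda\operatorname{Var}_{\hat P}(D).$$
Since $\hat P\le2q$, we have $\operatorname{Var}_{\hat P}(D)\le2\operatorname{Var}_q(D)$. As $\lambda\ge128$, these bounds give $D_h(x)+a\le qD+6b+\frac18\operatorname{Var}_q(D)$. Lemma 7(b) yields
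$$\Phi(D_h(x))+a\le q\Phi(D)+12b.\tag{12}$$

*Step 3: the loss $G$.* By (9), (5) and $\lambda\ge128\Gamma$,
$$\rho(P,q)\le2\rho(P,\hat P)+2\chi^2(q\|\hat P)\le\frac{4\Gamma\ell_n}{n}+\frac{32\operatorname{Var}_{\hat P}(f)}{\lambda^2}\le\frac b4.$$
Equation (1) and Lemma 7(a) then give $G_h(x)\le qG+a+5b+\frac18\operatorname{Var}_q(G)$. Lemma 7(b), with $c=a+5b$, yields
$$\Phi(G_h(x))\le q\Phi(G)+2a+10b.\tag{13}$$

Adding twice (12) to (13) cancels $a$ and gives $\Psi_h(x)\le q\Psi+34b$. By the induction hypothesis and (11), this is at most $34(qR+\eta b)/\eta\le34R_h(x)/\eta$. ∎

It remains to choose the levels $\theta_t$ and to bound how fast $\bar V_t$ approaches $V^*$.

## IV. PRACTICAL ALGORITHM: AREX

We lower the optimism level whenever the episode index doubles.

> **Algorithm 2: AREX**
>
> For each episode $t=1,2,\dots$:
>
> 1. Set $k=\lfloor\log_2t\rfloor+1$ and $\theta_t=1+1/k$.
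> 2. Compute $\bar Q_t$ by the recursion (8).
> 3. Run the greedy policy $\pi_t$, and update the counts and empirical laws.

By the closed form (6), episode $t$ takes $O(HSA\Gamma\log(2tH))$ arithmetic operations. Write $v=V_1^*(x_1)\le1$ and $L_T=\log(20SAH^3T^2/\delta)$. Note that $\ell_n\le L_T$ for $n\le TH$.

**Lemma 9.** With probability at least $1-\delta$, the event $\mathcal E$ holds and, for all $T\ge1$,
$$\bar V_{T,1}(x_1)-v\le220L_T\sqrt{\frac{vSA}{T}}+12800L_T^2\,\frac{\Gamma SA}{T}.$$

*Proof.* Let $z_{t,h}$ be the pair visited at step $h$ of episode $t$. With $1/0=\infty$, set
$$Z_t=\min\Big\{1,\sum_h\frac1{N_t(z_{t,h})}\Big\}.$$
Let $\mathbb E_t$ denote expectation over episode $t$ with the earlier data fixed.

*Step 1: counting visits.* If $z$ is visited $m_z$ times in episode $t$, then $Z_t\le\sum_{z:m_z>0}\min\{1,m_z/N_t(z)\}$. The first episode that visits $z$ contributes one. Each later episode contributes at most $\log_2(1+m_z/N_t(z))$, and these terms telescope. Hence
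$$\sum_{t\le T}Z_t\le SA\log_2(2TH)\le SAL_T.$$
Since $Z_t\in[0,1]$, we have $\mathbb E_te^{-Z_t}\le e^{-\mathbb E_tZ_t/2}$. Apply the maximal inequality to the nonnegative supermartingale $\exp\sum_{t\le T}(\mathbb E_tZ_t/2-Z_t)$. With probability at least $1-\delta/2$, for all $T$,
$$\sum_{t\le T}\mathbb E_tZ_t\le2SAL_T+2\log(2/\delta)\le4SAL_T.\tag{14}$$
From now on, assume (14) and $\mathcal E$.

*Step 2: a one-step bound.* Fix $t\le T$ and any $\lambda\ge128\Gamma$, and put $D_h=\bar V_{t,h}-V_h^*$. Consider $z=(x,\pi_{t,h}(x))$ with $N_t(z)\ge1$. Let $n$ be the largest power of two not exceeding $N_t(z)$, and write $D=D_{h+1}$. By (6)–(9),
$$D_h(x)\le\hat PD+5b(f_h^*)+\frac4\lambda\operatorname{Var}_{\hat P}(D).$$
Use Lemma 7(a) to replace $\hat P$ by $P_z$ in the mean and in both variances. The Hellinger terms total at most $(18+72/\lambda)\,2\Gamma\ell_n/n\le\lambda\ell_n/n$. Since $n>N_t(z)/2$, we obtain
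$$D_h(x)\le P_zD+c_h(z)+\tfrac18\operatorname{Var}_{P_z}(D),\qquad c_h(z)=\frac{10\operatorname{Var}_{P_z}(f_h^*)}{\lambda}+\frac{12\lambda L_T}{N_t(z)}.$$
By Lemma 7(b),
$$\Phi(D_h(x))\le P_z\Phi(D_{h+1})+2c_h(z).\tag{15}$$
This step uses (9) only for data collected before episode $t$.

*Step 3: total variance.* Since $0\le P_zV_{h+1}^*\le V_h^*(x)\le1$,
$$\operatorname{Var}_{P_z}(V_{h+1}^*)\le P_z(V_{h+1}^*)^2-V_h^*(x)^2+2\big(V_h^*(x)-P_zV_{h+1}^*\big).$$
Along an episode, the right side telescopes in expectation to at most $2v$. The reward variances sum in expectation to at most $V_1^{\pi_t}(x_1)\le v$. Therefore
$$\mathbb E_t\sum_h\operatorname{Var}_{P_{z_{t,h}}}(f_h^*)\le2v+4v=6v.$$

*Step 4: summation.* Let $\tau$ be the first step $h$ with $\sum_{j\le h}1/N_t(z_{t,j})>1$, or $H+1$ if there is none. Before $\tau$, inequality (15) applies, and $\sum_{h<\tau}1/N_t(z_{t,h})\le Z_t$. Moreover, $\Phi(D_\tau(x_\tau))\le3Z_t$, because $Z_t=1$ whenever $\tau\le H$. Optional stopping gives
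$$\bar V_{t,1}(x_1)-v\le\frac{120v}{\lambda}+25\lambda L_T\,\mathbb E_tZ_t.$$
By Lemma 6, the left side is nonincreasing in $t$. Averaging over $t\le T$ and using (14) yields
$$\bar V_{T,1}(x_1)-v\le\frac{120v}{\lambda}+\frac{100\lambda SAL_T^2}{T}.$$
Choose $\lambda=\max\{128\Gamma,\sqrt{vT/(SA)}/L_T\}$. ∎

Combining this decay with Proposition 8 gives the main result.

**Theorem 10.** Under Assumptions 1 and 3, AREX has ULI rate
$$\varepsilon(t)=C\log_2^2(2t)\left(L_t\sqrt{\frac{vSA}{t}}+L_t^2\,\frac{\Gamma SA}{t}\right).$$

*Proof.* The bound is trivial for $t=1$. For $t\ge2$, let $k=\lfloor\log_2t\rfloor+1$ and $s=2^{k-1}-1$. Then $t/3\le s<t$ and $\theta_s-\theta_t=1/(k(k-1))$. On the event of Lemma 9, Proposition 8 gives
$$v-V_1^{\pi_t}(x_1)\le34k^2\big(\bar V_{s,1}(x_1)-\bar V_{t,1}(x_1)\big)\le34k^2\big(\bar V_{s,1}(x_1)-v\big).$$
Apply Lemma 9 with $T=s$, and use $k\le\log_2(2t)$. ∎

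The proof also bounds the width of the interval (10) at $x_1$. The agent can therefore compute, before each episode $t\ge2$, a certificate for its policy that shrinks at the same rate.

### A. Finite-Time Convergence

In [1], finite-time convergence of the exploring policy is obtained when each transition is deterministic or exactly known. At confidence $1-\delta$, AREX needs neither condition.

**Proposition 11.** Let Assumptions 1 and 3 hold. Let $\Delta$ be the smallest positive value of $v-V_1^\pi(x_1)$ over policies $\pi$, with $\Delta=1$ if there is none. With probability at least $1-\delta$, AREX runs a policy that is optimal from $x_1$ in every episode after the first $\tilde O(SA/\Delta^2+\Gamma SA/\Delta)$.

*Proof.* There are finitely many policies, so $\Delta>0$. After the stated number of episodes, the rate in Theorem 10 stays below $\Delta$. ∎

## V. RESULTS

We now state the guarantees in three standard settings and compare them with known bounds. The comparison is analytical.

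### A. Finite MDPs with Step-Dependent Transitions

Let the kernel depend on $h$, with rewards in $[0,1]$ at each step. Include the step in the state, add an absorbing final state, and divide the rewards by $H$. Assumptions 1 and 3 then hold with $SH+1$ states and $\Gamma=S$. In the original units, Theorem 10 gives
$$\varepsilon(t)=\tilde O\Big(\sqrt{SAH^3/t}+S^2AH^2/t\Big).$$
The first term dominates for $t\ge S^3AH$. This includes the whole range in which the rate $\tilde O(\sqrt{S^3AH^5/t})$ of [2] is nontrivial. In that range we gain a factor $SH$, up to logarithms, and the running time falls from exponential to polynomial.

The leading term cannot be improved beyond logarithms. A ULI rate with $\delta=1/T$ implies expected regret at most $H+\sum_{t\le T}\varepsilon(t)$. Every algorithm has worst-case expected regret $\Omega(\sqrt{SAH^3T})$ when $S\ge6$, $A\ge2$, $H\ge C\log S$ and $T\ge SAH$ [17].

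### B. Finite MDPs with Bounded Total Reward

For a step-independent kernel and total reward at most one, Theorem 10 gives
$$\varepsilon(t)=\tilde O\Big(\sqrt{SA/t}+S^2A/t\Big),$$
with $H$ appearing only in logarithms. Summing over $t$ recovers the regret bound of [6] up to logarithms. Its leading term matches the $\Omega(\sqrt{SAT})$ lower bound for contextual bandits (see [6]). Controlling every episode thus costs only logarithmic factors relative to that regret bound.

### C. Linear MDPs

With rewards in $[0,1]$ at each step, Theorem 5 gives $\varepsilon(t)=\tilde O(\sqrt{d^3H^6/t})$, independently of the number of states. To our knowledge, this is the first ULI guarantee for linear MDPs. We do not claim that these powers of $d$ and $H$ are optimal.

## VI. CONCLUSIONS AND FUTURE WORK

We used bounds on the Q-function to make every executed policy nearly optimal. Pruning gives a polynomial-time ULI guarantee for linear MDPs. In finite MDPs, slowly tightening a regularized upper bound gives a polynomial-time, horizon-free guarantee with the minimax leading term, up to logarithms. Optimism is therefore compatible with a last-iterate guarantee, provided that it is annealed.

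It remains to find the optimal dependence on $d$ and $H$ for linear MDPs. It is also open whether the factor $\log^2t$ caused by annealing, or the lower-order term $\Gamma SA/t$, can be removed.
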